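# Worst case complexity of randomized derivative-free algorithms: the dimension factor for every symmetric norm, up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact function values a randomized algorithm needs to make the gradient of a non-convex function smaller than $\epsilon$ in a given symmetric norm. The gradient is $L$-Lipschitz in the Euclidean norm, and the initial gap is at most $\Delta$. Up to logarithmic factors, we determine the smallest $P$ such that $P\,L\Delta\epsilon^{-2}$ evaluations suffice at all accuracies. For the $\ell_q$ norm in $n$ variables, $P$ is of order $n^{2/q}$ if $2\le q\le6$, and $n^{q/(4q-6)}$ if $q\ge6$. The upper bound is attained by a non-monotone linesearch-type algorithm that knows $L$ and $\Delta$. The lower bound holds for every randomized algorithm, at an accuracy that depends on $n$ and on the norm. When $q>2$ and $n$ exceeds a suitable power of $1/\epsilon$, the dimension enters only through logarithms, and we find the exact exponent of $\epsilon$.

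**AMS classification:** 90C56, 90C60

## 1. Introduction

We are interested in the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is accessible only through its exact values. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.1.** The function $f$ is differentiable, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$, and $f(x_0)-\inf f\le\Delta$. The numbers $L,\Delta$ and the point $x_0$ are known.

To obtain $\|\nabla f\|\le\epsilon$, direct search uses $\mathcal O(n^2\epsilon^{-2})$ evaluations [5, 14]. Brilli, Kimiaei, Liuzzi and Lucidi [3] proved a bound $\mathcal O(n^3\epsilon^{-2})$ for their Linesearch Algorithm Model (LAM), and noted that a variant achieves $\mathcal O(n^2\epsilon^{-2})$. Finite differences give $\mathcal O(n\epsilon^{-2})$ [10], which is now known to be optimal in high dimension [11, 16].

The analysis in [3] first bounds each partial derivative and only afterwards passes to the Euclidean norm. Thus a coordinate linesearch directly controls a different norm of the gradient. This raises a question: how much of the dependence on $n$ is caused by the lack of derivatives, and how much by the norm in the stopping test?

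We answer this for every *symmetric* norm $\|\cdot\|_*$, that is, every norm invariant under permutations and sign changes of the coordinates. Put
$$\varphi(k)=\|e^1+\dots+e^k\|_*,\qquad b_k=\sqrt k/\varphi(k).$$
We scale the norm so that $\min_kb_k=1$. The $\ell_q$ norms with $q\ge2$ already satisfy this.

Let $N(T)$ be the least number of evaluations with which some randomized algorithm returns, for every $f$ satisfying Assumption 1.1, a point with $\|\nabla f\|_*\le\epsilon$ with probability at least $2/3$. By scaling, this number depends on $L,\Delta,\epsilon$ only through $T=L\Delta/\epsilon^2$, and it is nondecreasing in $T$.

**Theorem 1.2.** *Let*
$$P=\max_{1\le k\le n}\min\Big\{n^{1/4}\varphi(k)^{3/2},\ (n/k)^{1/3}\varphi(k)^2\Big\}.\tag{1}$$
*There is an absolute constant $C$ such that:*

*(i) $N(T)\le C\,P\,T\log^7(2nT)$ for every $T\ge1$;*

*(ii) if $n\ge C$, then $N(T)\ge P\,T/\log^Cn$ for some $T\in[1,n\log^Cn]$.*

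**Corollary 1.3.** *Let $\|\cdot\|_*$ be the $\ell_q$ norm, with $q\in[2,\infty]$ fixed and exponents at $q=\infty$ read as limits.*

*(i) $P$ is of order $n^{2/q}$ for $q\le6$, and of order $n^{q/(4q-6)}$ for $q\ge6$.*

*(ii) For $T$ sufficiently large, up to powers of $\log(nT)$ that depend on $q$,*
$$N(T)\asymp\begin{cases}T^{q/(q-2)}&\text{if }2<q\le4\text{ and }n\ge T^{q/(q-2)},\\[2pt] T^{(3q-4)/(2q-4)}&\text{if }q\ge4\text{ and }n\ge T^{(2q-3)/(q-2)}.\end{cases}$$

Since $\|g\|\le n^{1/3}\|g\|_6$, the budget needed for $\|\nabla f\|\le\epsilon$ also suffices, up to logarithms, for the stronger conclusion $\|\nabla f\|_6\le\epsilon n^{-1/3}$. The analogous statement fails for every $q>6$.

Weak dependence on $n$ has previously been obtained under sparsity assumptions [2, 15] or small curvature trace [11]. The closest result we know is that of Shao, Sivrikaya and Albayrak [13]. They combine random sign vectors with variance reduction to obtain $\tilde{\mathcal O}(\epsilon^{-3}\log^2n)$ evaluations for stochastic problems, with constants depending on a gradient bound and an $\ell_1$ radius. We use only Assumption 1.1.

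Several of our tools are borrowed: estimation of gradient differences [7], updates on geometrically spaced scales [9], Gaussian smoothing [10], and description length as a control on adaptivity [6]. The lower bound uses the chain idea of [4] and the change of measure argument of [1].

Section 2 describes the algorithm, and section 3 proves its decrease properties. Section 4 counts the function evaluations. Section 5 proves the lower bound, and section 6 contains final comments.

## 2. A linesearch-type algorithm

Let $g_{(k)}$ be the $k$-th largest of $|g_1|,\dots,|g_n|$. A symmetric norm is monotone in these absolute values. Hence $\varphi$ is nondecreasing and subadditive, and grouping the sorted entries dyadically gives
$$\max_k\varphi(k)g_{(k)}\le\|g\|_*\le\sum_{k=1,2,4,\dots}\varphi(k)g_{(k)}.\tag{2}$$

In sections 2–4 we rescale $f$ and $x$ so that
$$L=1,\qquad\epsilon=200(1+\log_2n),\qquad\Delta=\epsilon^2T.$$
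By (2), it suffices to find a point whose gradient satisfies $\varphi(k)g_{(k)}\le200$ for every power of two $k\le n$. Call such a $k$ *admissible* if $b_k\le\sqrt\Delta$. Define
$$\Gamma=\max_{k\le n,\ b_k\le j\le\sqrt\Delta}\ \min\Big\{j\varphi(k)^2,\ \frac{j^2\varphi(k)^2}{b_k^2},\ \frac{\sqrt n\,\varphi(k)}j\Big\}.\tag{3}$$
Taking $j=b_k$ shows that $\Gamma\ge1$, and that $\Gamma\ge\varphi(k)^2$ for admissible $k$. If $t_1,t_2,t_3$ are the three terms in (3), then $(t_1t_3)^{1/2}$ and $(t_2t_3^2)^{1/3}$ are the two terms in (1). Therefore $\Gamma\le P$.

With $C_0$ a large absolute constant, the parameters are
$$\Lambda=\lceil C_0\ln(2n\Delta)\rceil,\quad\lambda=8\Lambda^2\Gamma,\quad\theta=10^{-4},\quad j_\ell=4^\ell,\quad\eta_\ell=\lambda j_\ell^2/n.$$
If $\theta n/\lambda<16$, the finite difference gradient method reaches $\|\nabla f\|\le1$ with $\mathcal O(n\Delta)=\mathcal O(\lambda\Delta)$ evaluations, which is enough. We exclude this case, and let $K\ge1$ be the largest integer with
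$$j_K^2\le\min\{\theta n/\lambda,\ 1600\Delta\}.\tag{4}$$
Then $K<\Lambda$, and $\eta_\ell\le\theta$ for $\ell\le K$.

A level $\ell\le K$ is *shifted* if $\eta_\ell j_\ell\ge1$. This forces $j_\ell\ge1/\theta$, and all higher levels are then shifted too. We put $\sigma_\ell=\theta j_\ell/\sqrt n$ at shifted levels and $\sigma_\ell=0$ otherwise.

Write $g(y,w)=\nabla f(w)-\nabla f(y)$ and $g(\emptyset,w)=\nabla f(w)$. A *probe* along $s$ approximates $g(y,w)^Ts$ by forward differences with increment $\mu$. It costs at most four evaluations and has error at most $\mu\|s\|^2$. Given their random vectors, the procedures below compute quantities with a known modulus of continuity in the probe values. So $\mu$ can always be chosen to meet the stated tolerance.

> **Test$(y,w,j)$.** Probe along $1600\Lambda$ standard Gaussian vectors. Compute the root mean square of the values, with tolerance $j/10$. Return *far* if it exceeds $3j/2$, and *near* otherwise.
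>
> **Sketch$(y,w,B,a)$.** Probe along $m=\lceil16\Lambda B^2/a^2\rceil$ uniform vectors $s_i\in\{\pm1\}^n$, obtaining values $c_i$. Return $m^{-1}\sum_ic_is_i$, with tolerance $a/2$ in each entry.
>
> **Shift$(y,w,\ell)$.** If $\ell$ is not shifted, return $0$. Otherwise let $m=\lceil8\eta_\ell^2n/\theta^2\rceil$ and draw standard Gaussian vectors $s_0,\dots,s_m$. Probe along $s_1,\dots,s_m$, obtaining $c\in\mathbb R^m$, and set $\tau=\eta_\ell\|c\|/m$. Return, with Euclidean tolerance $\theta\eta_\ell j_\ell/2$,
> $$z=-\frac{\eta_\ell}m\sum_{i=1}^mc_is_i+\sqrt{(\sigma_\ell^2-\tau^2)_+}\;s_0.$$

The algorithm is recursive. While a call of level $0$ runs, one call of each level is in progress. Denote their starting points by $y_0,\dots,y_K$, and put $y_{K+1}=\emptyset$. For each admissible $k$, the call of level $\ell$ owns the vector
$$v_{\ell,k}=\text{Sketch}\Big(y_{\ell+1},\,y_\ell,\ 12j_\ell,\ \frac1{(K+1)\varphi(k)}\Big).$$
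This vector is computed when first needed and is reused until that call returns.

> **Multilevel Linesearch Algorithm (MLA)**
>
> Set $x=x_0$ and repeat:
> 1. If Test$(\emptyset,x,j_K/4)$ is *near*, set $x\leftarrow x+\text{Search}(K,x)$.
> 2. Compute $\tilde g$ with $\|\tilde g-\nabla f(x)\|\le\theta j_K$ by $n$ forward differences, and set $x\leftarrow x-\tilde g$.
>
> **Search$(\ell,y)$, for $\ell\ge1$.** Set $w=y$ and repeat the following *pass*:
> 1. Set $z=\text{Shift}(y,w,\ell)$.
> 2. Set $w\leftarrow w+\text{Search}(\ell-1,w+z)$.
> 3. If Test$(y,w,j_\ell)$ is *far*, return $w-y$.
>
> **Search$(0,y)$.** For the admissible $k$ in increasing order:
> 1. Set $v=\sum_{\ell=0}^Kv_{\ell,k}$. If $v_{(k)}<2/\varphi(k)$, go to the next $k$.
> 2. Set $d=-k^{-1/2}\sum_i\operatorname{sign}(v_i)e^i$, summing over the $k$ largest $|v_i|$, and set $\alpha=b_k$.
> 3. While $f(y+2\alpha d)\le f(y)-\frac12(2\alpha)^2$, set $\alpha\leftarrow2\alpha$.
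> 4. Return the *step* $\alpha d$.
>
> If no $k$ produces a step, stop MLA and output $y$.

The extrapolation is that of the standard DF-Linesearch of [3], with $\gamma=\delta=1/2$. Each shift is discarded at the end of its pass, so every call returns a sum of linesearch steps.

The purpose of the shifts is the following. Sketches must be renewed whenever the gradient drifts, even if $f$ has decreased very little. The shift contains the term $-\eta_\ell g(y,w)$, which makes every drift pay for itself by an additional decrease. The shift also contains noise, which may be much larger. That noise has a fixed distribution, so its main effect is to replace $f$ by a fixed smoothed function.

## 3. Convergence analysis for MLA

We use two standard inequalities. For $m\ge\Lambda$, a chi-square variable satisfies [8]
$$\Pr\big(|\chi_m^2/m-1|>4\sqrt{\Lambda/m}\big)\le2e^{-\Lambda}.\tag{5}$$
For a standard Gaussian vector $\xi$ and an integrable $C^1$ function $H$, the Maurey–Pisier inequality [12] gives
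$$\mathbb E\,e^{H(\xi)-\mathbb EH(\xi)}\le\mathbb E\,e^{\pi^2\|\nabla H(\xi)\|^2/8}.\tag{6}$$
When a level $\ell$ is fixed, we write $j,\eta,\sigma$ for $j_\ell,\eta_\ell,\sigma_\ell$.

**Proposition 3.1.** *Let $g=g(y,w)$. Conditionally on the past, each of the following holds with probability at least $1-5e^{-\Lambda}$.*

*(a) If Test$(y,w,j)$ is far, then $\|g\|\ge j$. If it is near, then $\|g\|\le2j$.*

*(b) If $\|g\|\le B$, the output of Sketch differs from $g$ by at most $a$ in every entry.*

*(c) If $\ell$ is shifted and $\|g\|\le2j$, then Shift returns $z=\sigma\xi-\eta g+e$, with $\|e\|\le\theta\eta j$, $\|\sigma\xi\|\le2\theta j$ and $\|z\|\le5\theta j$. Here $\xi$ is defined on all outcomes, and is standard Gaussian conditionally on the past.*

*Proof.* Part (a) follows from (5), which puts the exact root mean square between $0.9\|g\|$ and $1.1\|g\|$.

In (b), with exact probes, each entry of the error is sub-Gaussian with variance proxy $B^2/m$. So some entry exceeds $a/2$ with probability at most $2ne^{-2\Lambda}\le e^{-\Lambda}$.

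For (c), first suppose that the probes are exact. Let $\hat g=g/\|g\|$, or any unit vector if $g=0$, and let $\Pi$ be the projection onto $\hat g^\perp$. Given the numbers $\hat g^Ts_i$, the vector $\Pi z$ is centered Gaussian with covariance $\max\{\sigma,\tau\}^2\Pi$. Hence
$$\xi=\Pi z/\max\{\sigma,\tau\}+(\hat g^Ts_0)\hat g$$
is standard Gaussian.

Let $\chi^2=\sum_{i\ge1}(\hat g^Ts_i)^2$, and note that $\eta^2n=\lambda\eta j^2\ge128\Lambda$. With the stated probability,
$$|\chi^2/m-1|\le\theta/8,\qquad|\hat g^Ts_0|\le\sqrt{2\Lambda},\qquad\|\xi\|\le2\sqrt n.$$
Then $\tau\le\eta j\sqrt{8/m}\le\sigma$, and
$$e=\eta(1-\chi^2/m)g+\big(\sqrt{\sigma^2-\tau^2}-\sigma\big)(\hat g^Ts_0)\hat g$$
has norm at most $\theta\eta j/2$. The tolerance adds at most the same amount. Finally, $\|z\|\le2\theta j+3\eta j\le5\theta j$. ∎

With independent standard Gaussian vectors $\xi_i$, let
$$F_\ell(w)=\mathbb E\,f\Big(w+\sum_{i\le\ell}\sigma_i\xi_i\Big).$$
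The gradient of $F_\ell$ is $1$-Lipschitz, and
$$\|\nabla F_\ell-\nabla f\|\le2\theta j_\ell,\qquad\inf f\le F_\ell\le f+2\theta^2j_\ell^2.\tag{7}$$
Consider a pass at a shifted level $\ell$ that starts at $w$. For a vector $u$, put
$$H_u(\zeta)=F_{\ell-1}(w+u+\zeta)-F_{\ell-1}(w+\zeta),\qquad D_u=g(w,w+u).$$
Then $\mathbb EH_u(\sigma\xi)=F_\ell(w+u)-F_\ell(w)$ for fixed $u$, and (7) gives
$$\|\nabla H_u(\zeta)-D_u\|\le2\|\zeta\|+\theta j.\tag{8}$$
The displacement produced by the pass depends on $\xi$, so we need an estimate that is uniform in $u$.

**Proposition 3.2.** *With conditional probability at least $1-e^{-\Lambda}$, every finite sequence of possible steps, with sum $u$ and sum of squared lengths $S$, satisfies*
$$F_\ell(w+u)-F_\ell(w)\le H_u(\sigma\xi)+\frac S{8K}+\theta\eta\big(\|D_u\|^2+2j^2\big).\tag{9}$$

*Proof.* Fix a nonempty sequence. We have $\lambda\sigma^2=\theta^2\eta$, and $\mathbb Ee^{t\|\xi\|^2}\le e^{2tn}$ for $0\le t\le1/4$. By (6) and (8),
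$$\mathbb Ee^{\lambda(\mathbb EH_u(\sigma\xi)-H_u(\sigma\xi))}\le\mathbb Ee^{4\lambda^2\sigma^2(\|D_u\|^2+\theta^2j^2+4\sigma^2\|\xi\|^2)}\le e^{\lambda\theta\eta(\|D_u\|^2+j^2)}.$$
Also $\lambda\theta\eta j^2\ge\Lambda$ and $\lambda/(8K)\ge\Lambda\Gamma$. By Markov's inequality, (9) fails with probability at most $e^{-\Lambda}e^{-\Lambda\Gamma S}$.

A step is specified by an admissible $k$, one of at most $(2n)^k$ directions, and the number $h$ of doublings. Its length satisfies $\Gamma\alpha^2\ge4^hk$. Thus the sum of $e^{-\Lambda\Gamma\alpha^2}$ over all possible steps is at most
$$\sum_{k\ge1}\sum_{h\ge0}(2n)^ke^{-\Lambda4^hk}\le\frac12.$$
The sum of $e^{-\Lambda\Gamma S}$ over all nonempty sequences is therefore at most $1$, and a union bound applies. ∎

We say that a procedure *fails* if the relevant conclusion of Proposition 3.1 or 3.2 is false. For the rest of this section, suppose that no failure has occurred so far.

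Each pass then starts with $\|g(y,w)\|\le2j_\ell$. It follows that $\|g(y_{\ell+1},y_\ell)\|\le12j_\ell$ for $\ell<K$. Also $\|\nabla f(y_K)\|\le j_K/2$. So all procedures are called within their hypotheses, and the vector $v$ in Search$(0,y)$ satisfies
$$\|v-\nabla f(y)\|_\infty\le1/\varphi(k).$$
Hence $\nabla f(y)^Td\le-b_k$, and every step has
$$\alpha\ge b_k\ge1,\qquad f(y+\alpha d)\le f(y)-\alpha^2/2.\tag{10}$$

Call a pass *finished* once its inner call has returned. A finished pass at a shifted level $i$ earns the *credit* $\eta_ij_i^2$.

**Proposition 3.3.** *Consider a call Search$(\ell,y)$, finished or in progress. Let $u$, $S$ and $\Theta$ be the sums of its steps, of their squared lengths, and of its credits so far, including inner calls. Then*
$$F_\ell(y+u)-F_\ell(y)\le-\Big(\frac12-\frac\ell{8K}\Big)S-\frac\Theta{200}+\frac{\eta_\ell}2\|g(y,y+u)\|^2+\rho_\ell,\tag{11}$$
*where $\rho_\ell=0$ for a finished call, and $\rho_\ell=50\theta\eta_\ell j_\ell^2$ otherwise.*

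*Proof.* If $\ell$ is not shifted, then $F_\ell=f$ and $\Theta=0$, so (10) gives the claim. For shifted levels we use induction.

Consider one pass, with starting point $w$, shift $z$, and inner quantities $u',S',\Theta'$. Put $g=g(y,w)$, $D=D_{u'}$ and $D'=g(w+z,w+z+u')$. Then $\|D'-D\|\le10\theta j$. Since $\eta_{\ell-1}=\eta/16$, the induction hypothesis reads
$$H_{u'}(z)\le-\Big(\frac12-\frac{\ell-1}{8K}\Big)S'-\frac{\Theta'}{200}+\frac\eta{32}\|D'\|^2+\rho_{\ell-1}.$$
The segment from $z$ to $\sigma\xi$ has length at most $3\eta j$. On it, (8) gives $\|\nabla H_{u'}-D\|\le11\theta j$. Therefore
$$H_{u'}(\sigma\xi)\le H_{u'}(z)+\eta\,g^TD+\theta\eta j\|D\|+33\theta\eta j^2.$$
We combine these inequalities with (9) and with the identity $2g^TD=\|g+D\|^2-\|g\|^2-\|D\|^2$. The result is
$$\begin{aligned}F_\ell(w+u')-F_\ell(w)\le{}&-\Big(\frac12-\frac\ell{8K}\Big)S'-\frac{\Theta'}{200}+\frac\eta2\big(\|g+D\|^2-\|g\|^2\big)\\&-\frac\eta4\|D\|^2+40\theta\eta j^2+\rho_{\ell-1}.\end{aligned}$$

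If the pass is finished, its inner call, whose level is positive, ended with the answer *far*. Then $\|D'\|\ge j/4$ and $\|D\|\ge j/5$, so the second line is at most $-\eta j^2/200$. At most one pass is unfinished, and for it the second line is at most $50\theta\eta j^2$.

Sum over the passes. The terms $\|g+D\|^2-\|g\|^2$ telescope, and (11) follows. ∎

**Corollary 3.4.** *Let $S$ and $\Theta$ now refer to the whole run so far, and let $R$ be the number of finite difference gradient steps. Then*
$$\frac38S+\frac\Theta{200}+\frac{Rj_K^2}{40}\le\Delta+2\theta j_K^2\le2\Delta.\tag{12}$$
*If no procedure ever fails, MLA stops at a point with $\|\nabla f\|_*\le\epsilon$.*

*Proof.* Each gradient step starts at a point where $G=\|\nabla f\|\ge j_K/4$. If a call of Search precedes it, then $G\ge j_K/2$, and the gradient difference in (11) has norm at most $2G$. By (7), the gradient step decreases $F_K$ by at least
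$$\tfrac12\|\nabla F_K\|^2-\tfrac12\|\tilde g-\nabla F_K\|^2\ge0.49\,G^2\ge2\eta_KG^2+j_K^2/40.$$
So every finished outer iteration decreases $F_K$ by at least its contribution to the left side of (12).

For an outer iteration in progress, $\|g(x,x+u)\|\le\|\nabla F_K(x+u)\|+j_K$. Together with $\|\nabla F_K\|^2\le2(F_K-\inf f)$, this gives
$$F_K(x+u)-\tfrac12\eta_K\|g(x,x+u)\|^2\ge\inf f-\theta j_K^2.$$
Summing, and using (4), (7) and (11), we obtain (12).

By (10) and (12), only finitely many steps of either kind occur, so MLA stops. Let $g$ be the gradient at the output. For admissible $k$, the last tests give $\varphi(k)g_{(k)}\le3$. Moreover,
$$\|g\|\le j_K/2+12\sum_{\ell<K}j_\ell\le5j_K\le200\sqrt\Delta.$$
For the other powers of two, therefore, $\varphi(k)g_{(k)}\le\|g\|/b_k\le200$. ∎

## 4. Complexity bound for MLA

**Proposition 4.1.** *With probability at least $2/3$, MLA outputs a point with $\|\nabla f\|_*\le\epsilon$ after $\mathcal O(\Lambda^5\Gamma\Delta)$ evaluations.*

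*Proof.* We count up to termination or the first failure. By (12), there are $\mathcal O(\Delta)$ steps, and hence $\mathcal O(\Delta)$ calls of Search at each level. So there are $\mathcal O(\Lambda^2\Delta)$ calls of the random procedures. Each fails with conditional probability at most $6e^{-\Lambda}$. For large $C_0$, the total failure probability is below $1/3$.

*Linesearches, tests and shifts.* A linesearch costs $\mathcal O(\alpha^2)$ evaluations, for a total of $\mathcal O(\Delta)$. The tests cost $\mathcal O(\Lambda^2\Delta)$. A shift costs $\mathcal O(\eta_\ell^2n)=\mathcal O(\lambda\eta_\ell j_\ell^2)$, so all shifts together cost $\mathcal O(\lambda(\Theta+j_K^2))=\mathcal O(\lambda\Delta)$.

*Gradient steps.* If the minimum in (4) is $1600\Delta$, then $j_K^2>100\Delta$, and (12) forces $R=0$. Otherwise $n=\mathcal O(\lambda j_K^2)$, and (12) gives $Rn=\mathcal O(\lambda\Delta)$.

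*Sketches.* Let $N_\ell$ be the number of finished calls of level $\ell$. We claim that
$$N_\ell\,(j_\ell+\eta_\ell j_\ell^2)=\mathcal O(\Delta).\tag{13}$$
The steps of a finished call have total length at least $j_\ell$, and each has length at least $1$. Hence $N_\ell j_\ell\le S$, which settles the unshifted levels. At a shifted level $\ell<K$, each finished call earns the credit $\eta_{\ell+1}j_{\ell+1}^2$ for its parent. Finally, $N_K\le R+1$. So (13) follows from (12).

Consider a call of level $\ell$, and let $k$ be the largest index requested during it. Its own sketches cost $\mathcal O(\Lambda^4(1+j_\ell^2\varphi(k)^2))$. For each of the at most $K+1$ unfinished calls, this is $\mathcal O(\Lambda^4\Gamma\Delta)$.

A finished call contains a step with this index $k$, because indices are tried in increasing order. Its sum $S'$ of squared step lengths is therefore at least $b_k^2$.

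The minimum in (3), evaluated at $j=j_\ell$, is $\mathcal O(\Gamma)$. Indeed, if $j_\ell<b_k$, its second term is below $\varphi(k)^2\le\Gamma$. Otherwise we use (3) and $j_\ell\le40\sqrt\Delta$. According to which term attains the minimum, $j_\ell^2\varphi(k)^2$ is at most a constant times
$$\Gamma j_\ell,\qquad\Gamma S',\qquad\text{or}\qquad\Gamma^2j_\ell^4/n\le\Gamma\eta_\ell j_\ell^2.$$
By (12) and (13), each level costs $\mathcal O(\Lambda^4\Gamma\Delta)$. There are at most $\Lambda$ levels. ∎

We interrupt MLA if it exceeds this budget. Since $\Gamma\le P$ and $\Delta=\mathcal O(T\log^2(2n))$, Theorem 1.2(i) follows.

**Remark.** Randomization cannot be dropped. Answer $0$ to all queries of a deterministic algorithm that uses fewer than $n/2$ points, counting the output. Projecting a suitable $e^i$ gives a unit vector $u$, orthogonal to all these points, with $\|u\|_\infty\ge1/\sqrt2$. For $f(x)=\sin(u^Tx)$, the output then has $\|\nabla f\|_\infty\ge1/\sqrt2$.

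## 5. Lower bound for randomized algorithms

Symbols introduced in this section are independent of those in sections 2–4.

**Proposition 5.1.** *There is an absolute constant $C$ with the following property. Let $1\le k_0\le k\le n$ and $M\ge1$ be integers, and let $j$ satisfy $M\le\min\{j,\,j^2/b_k^2\}$. Put $\mathcal L=(C\log(2Mj\varphi(k)))^C$. If $n\ge\mathcal LM^2j^2\varphi(k)^2$, then*
$$N(\mathcal L\,b_{k_0}^2j^2)\ge Mj^2\varphi(k)^2.$$

The hard function has $M$ stages. In each stage, a sparse descent direction is hidden by a dense Gaussian gradient. An algorithm might instead learn part of the dense gradient and use it to create a stationary point between two stages. Auxiliary switches prevent this by supplying extra descent, in an amount controlled by the number of evaluations spent.

**Parameters.** With $C_1$ a large absolute constant, set
$$a=1/\varphi(k),\quad m=\lceil j^2/a^2\rceil,\quad\kappa=\lceil C_1\log(2Mm)\rceil,\quad J=\kappa j,\quad\gamma=J^2/M,$$
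$$d=2k\lceil\kappa^3Mm/k\rceil,\qquad\sigma^2=J^2/(4d).$$
Then $m\ge Mk$, $\gamma\ge\max\{J,\kappa^2b_k^2\}$, $2\kappa^3Mm\le d\le4\kappa^3Mm$, and $\sigma^2\le a^2/(8\kappa)$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $c=4\max\psi'$ and $B=3(c+2)$. The function $p(t)=\sqrt{1+t^2}-1$ satisfies
$$c'p'(t)-Bp''(t)\le-\tfrac12\qquad\text{for }t\le1,\ \ 1\le c'\le1+c.\tag{14}$$
Indeed, $p'<-1/2$ on $(-\infty,-1]$, and $p''\ge1/3$ on $[-1,1]$.

Let $\operatorname{sat}$ be a smooth odd function that is the identity on $[0,J^2]$ and constant on $[2J^2,\infty)$, with $0\le\operatorname{sat}'\le1$ and $\operatorname{sat}''=\mathcal O(J^{-2})$.

**Switches.** A switch has variables $y\in\mathbb R^\kappa$ and a secret uniform sign vector $\tau$. With $t_i=\tau_iy_i$, define
$$A=\prod_i\psi(t_i/J-1),\qquad U=\sum_i(1+p'(t_i)),$$
$$\Phi=\sum_ip(y_i)-2\kappa\int_0^{2J}\prod_i\psi(t_i-r)\,dr.$$
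We call $A$ the *state* of the switch. Each $y_i$ is the sum of its own $k_0$ coordinates of $x$, divided by $\sqrt{k_0}$.

Stage $s\in\{1,\dots,M\}$ has a main switch with state $A_s$. It also has an auxiliary switch with state $A_{s,r}$ for each integer $r\ge0$ with $2^r\le M$. We put $A_0=1$ and $A_{M+1}=0$.

**Blocks.** Stage $s$ also has a block of variables $z_s\in\mathbb R^d$, split into $2k$ equal groups. Its secrets are $w_s\sim\mathcal N(0,\sigma^2I)$ and a vector $h_s\in\{0,\pm1\}^d$. In each group, $h_s$ has $\kappa$ nonzero entries, with uniform positions and signs. All these choices are independent. Let $V(z)=a^2\sum_ip(z_i/a)$, and define
$$V_s=V(z_s),\qquad W_s=w_s^T\nabla V(z_s),\qquad X_s=|\operatorname{sat}(W_s)|-\operatorname{sat}(V_s),$$
$$Y_s=\psi\Big(\frac2k\sum_{\text{groups}}\ \prod_{i\in\text{group},\ h_{s,i}\ne0}\psi(h_{s,i}z_{s,i}/a)-1\Big).$$

**Gates.** With $\delta_s=\sum_{l<s}(1-A_l)$, put
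$$G_s=\psi(1-4\delta_s)\psi(1-4A_s),\qquad\tilde G_s=\psi(2-4\delta_s)\psi(2-4A_s).$$
Stage $s$ is *visible* if $\delta_s<1/2$ and $A_s<1/2$. At any point, at most one stage is visible, and the gates of all other stages vanish together with their derivatives. Also, $G_s>0$ implies $\tilde G_s=1$.

The main and auxiliary switches have the *enabling factors*
$$E_s=G_sY_s,\qquad E_{s,r}=\tilde G_s\,\psi\big(X_s/(2^r\gamma)-1\big).$$

**The function.** Let $Z=\sum_{s,r}2^{r+2}\gamma A_{s,r}(A_{s-1}+A_s)$, and let $C_2$ be a large constant depending only on $\psi$. We take $x_0=0$ and
$$\begin{aligned}f={}&\sum_{\text{switches}}(\Phi-BEU)+\sum_s\Big[V_s+G_s\big(\operatorname{sat}(W_s)-Ba\,h_s^T\nabla V(z_s)\big)\Big]\\&+\sum_s\Big[c(2-A_{s-1}-A_s)\operatorname{sat}(V_s)+(1-A_s)(C_2\gamma+4cJ^2A_{s+1})\Big]-c\operatorname{sat}(Z).\end{aligned}\tag{15}$$
This uses at most $6\kappa^3M^2m\le n$ coordinates. Below, "small" means tending to zero as $C_1\to\infty$, uniformly in the other parameters. Gaussian tail bounds show that, except with small probability,
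$$\|w_s\|\le J,\qquad\|w_s\|_\infty\le a/8\qquad\text{for all }s.\tag{16}$$

**Proposition 5.2.** *Under (16), $\|\nabla^2f\|\le\kappa^{\mathcal O(1)}$ and $f(0)-\inf f\le\kappa^{\mathcal O(1)}j^2$.*

*Proof.* In this proof, $\lesssim$ hides powers of $\kappa$. We use the fact that a nonnegative function $F$ with $\|\nabla^2F\|\le\beta$ satisfies $\|\nabla F\|^2\le2\beta F$.

Each state has gradient $\lesssim J^{-1}$ and Hessian $\lesssim J^{-2}$. The Hessian of $\delta_s$ is block diagonal, so it is also $\lesssim J^{-2}$. Hence $\|\nabla\delta_s\|\lesssim J^{-1}$ where $\delta_s\le1/2$. The gates therefore obey the same bounds as the states.

The nonnegative functions $V_s$ and $Z$ have Hessians $\lesssim1$. By this, (16), and $ka^2=b_k^2\le J^2$, each of
$$\operatorname{sat}(V_s),\quad\operatorname{sat}(Z),\quad\operatorname{sat}(W_s),\quad a\,h_s^T\nabla V(z_s)$$
has magnitude $\lesssim J^2$, gradient $\lesssim J$, and Hessian $\lesssim1$.

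Since $ka^2\ge1$, the first two derivatives of $Y_s$ are $\lesssim1$. Since $\gamma\ge J$, the same is true of $\psi(X_s/(2^r\gamma)-1)$, which is smooth because it vanishes near $W_s=0$. The function $U$ and its first two derivatives are $\lesssim1$. So is $\nabla^2\Phi$, because $\psi'$ and $\psi''$ are supported in $[0,1]$.

By the product rule, every term in (15) has Hessian $\lesssim1$. Terms containing gates contribute only for the visible stage. Apart from $\operatorname{sat}(Z)$, the remaining terms couple only neighbouring stages. This proves the first claim.

Finally, $f(0)=C_2J^2$. The at most $M(\kappa+1)$ switches each contribute at least $-4\kappa J-2B\kappa$. The other negative terms total $\mathcal O(\kappa J^2)$ in magnitude. Since $M\le J$, the second claim follows. ∎

**Proposition 5.3.** *Under (16), if $Z(x)\le J^2$ and $\|\nabla f(x)\|_*<1/(4b_{k_0})$, then $A_s(x)=1$ for all $s\le M$.*

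*Proof.* By (2), all partial derivatives with respect to switch variables are smaller than $1/2$ in absolute value. Let $\partial f/\partial A$ denote the derivative of (15) when the states are treated as independent variables. We first show that no switch can satisfy
$$\partial f/\partial A\le0,\qquad A<1,\qquad\text{and}\qquad(E=1\text{ or }A>0).\tag{17}$$
Suppose that one does. If some $t_i\le1$, then $A=0$ and $E=1$, and (14) gives $\partial f/\partial t_i\le-1/2$. Otherwise all $t_i>1$, and some $t_i<2J$. The partial derivatives of the integral in $\Phi$ then sum to
$$\prod_i\psi(t_i)-\prod_i\psi(t_i-2J)=1,$$
so $\sum_i\partial f/\partial t_i\le-\kappa$. Both cases are impossible.

Auxiliary switches always have $\partial f/\partial A\le0$. So $E_{s,r}=1$ implies $A_{s,r}=1$. It follows that
$$X_s\le2\gamma+\sum_r2^{r+2}\gamma A_{s,r}\qquad\text{whenever }\tilde G_s=1.\tag{18}$$
Indeed, if $X_s\ge2\gamma$, take the largest $r$ with $2^{r+1}\gamma\le X_s$. This switch exists because $X_s\le2J^2$.

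Suppose now that $l\le M$ is the first index with $A_l<1$. We claim that $\partial f/\partial A_l\le0$. Since $A_{l-1}=1$, every term in the second line of (15) contributes nonpositively, and one contribution is $-C_2\gamma$.

The first line contributes only through a visible stage $s$, and necessarily $s\ge l$. Its contribution is $\mathcal O(\gamma)$, plus at most $c|\operatorname{sat}(W_s)|$ if $G_s>0$. We cancel this last amount in two cases.

- If $s\ge l+2$, then $A_{l+1}>1/2$, and the contribution $-4cJ^2A_{l+1}$ cancels it.
- If $s\in\{l,l+1\}$, the second line contributes $-c\operatorname{sat}(V_s)-c\sum_r2^{r+2}\gamma A_{s,r}$, because $\operatorname{sat}'(Z)=1$. By (18), this cancels it up to $2c\gamma$.

The claim follows for large $C_2$. Since (17) is impossible, $A_l=0$ and $E_l<1$. Thus $G_l=1$ and $Y_l<1$.

So at least $k$ groups contain an index with $h_{l,i}\ne0$ and $t=h_{l,i}z_{l,i}/a<1$. For each such index and some $c'\in[1,1+c]$,
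$$h_{l,i}\frac{\partial f}{\partial z_{l,i}}\le a\big(c'p'(t)-Bp''(t)\big)+|w_{l,i}|+\mathcal O(\kappa a/\gamma)\le-\frac a4.$$
Here the contribution of $Y_l$ is nonpositive, and the error term comes from the factors $E_{l,r}$. By (2), $\|\nabla f\|_*\ge a\varphi(k)/4=1/4$, a contradiction. ∎

*Proof of Proposition 5.1.* Consider an algorithm that uses fewer than $Mm$ evaluations, and fix its random seed. Count its output as a last query, so that there are at most $Q=Mm$ queries.

*Step 1: switches are not guessed.* A query *hits* a switch if all $t_i>0$, and *exposes* it if $E>0$. Until one of these happens, the run agrees with the run in which that switch's $A$, $U$ and integral are replaced by zero. That run is independent of $\tau$.

Hence a switch is hit without an earlier exposure with probability at most $Q2^{-\kappa}$. The union over all switches has small probability, and we exclude this event.

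*Step 2: the output has $Z\le J^2$.* Condition on all secrets except the $w_s$. Each answer then depends only on $W_s$ for the visible stage, if there is one. Let $\omega_s$ be the length of the projection of $w_s$ on the span of the vectors $\nabla V(z_s)$ queried while $s$ was visible.

Apply Gram–Schmidt to these vectors as they arrive. Each query reveals at most one new coefficient, which is conditionally $\mathcal N(0,\sigma^2)$. So $\mathbb E\sum_s\omega_s^2\le Q\sigma^2$.

Since $\|\nabla V\|^2\le2V$, every query at which $s$ is visible satisfies
$$|W_s|\le V_s+\omega_s^2/2,\qquad\text{and hence}\qquad X_s\le\omega_s^2/2.\tag{19}$$
By Step 1, $A_{s,r}>0$ at the output requires $2^r\gamma<\omega_s^2/2$. Thus $Z\le8\sum_s\omega_s^2$ there. The right side exceeds $J^2$ with probability at most $2Q/d\le\kappa^{-3}$.

*Step 3: one stage is slow.* Let $\mathcal E_s$ be the event that $Y_s>0$ at one of the first $2m$ queries at which $s$ is visible. We show that its probability is small. Condition on all secrets except $w=w_s$ and $h=h_s$.

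Call such a query *regular* if $Y_s=0$, $|W_s|\le J^2$ and $X_s\le\gamma$. At a regular query, $f(x)$ is a known function of $x$ and of $(w-Bah)^T\nabla V(z_s)$. When $s$ is not visible, $f(x)$ is known.

Define a *model run* by answering all queries with these formulas, and stopping after at most $2m$ queries at which $s$ is visible. The true and model runs generate the same points up to and including the first irregular query. It therefore suffices to bound the probability of an irregular query in the model run.

Let $v_1,v_2,\dots$ be the Gram–Schmidt vectors of the model run, and let $\omega^2=\sum_\nu(w^Tv_\nu)^2$. As in Step 2, $\mathbb E\omega^2\le2m\sigma^2$. We have $X_s\le\omega^2/2$ as in (19), and $|W_s|\le\omega a\sqrt d$. By Markov's inequality, the conditions on $X_s$ and $W_s$ fail with probability at most $\kappa^{-3}+\kappa^{-2}$.

It remains to treat $Y_s$. A group is *hit* if, at one of these queries, $h_iz_{s,i}>0$ for all its $\kappa$ nonzero entries. Its *weight* is the sum over $\nu$ of the squared norms of the restrictions of $v_\nu$ to the group. Call it *light* if its weight is at most $\beta=\sqrt\kappa\,m/k$.

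The weights sum to at most $2m$, so at most $k/4$ groups are not light. On the other hand, $Y_s>0$ requires more than $k/2$ hit groups. So it requires more than $k/4$ groups that are both light and hit.

Fix a group, let $h'$ be the part of $h$ in it, and condition on the rest of $h$. Stop the model run just before the group's weight would exceed $\beta$. Let $\mathbb P_{h'}$ be the law of the observations $(w-Bah)^Tv_\nu$, and let $\mathbb P_0$ be their law when $h'$ is replaced by zero.

Under $\mathbb P_0$ the queries are independent of $h'$, so the average probability of a hit is at most $2m2^{-\kappa}$. The covariance of $h'$ on the group is $(2k\kappa/d)I$. The chain rule for relative entropy therefore gives
$$\mathbb E_{h'}\mathrm{KL}(\mathbb P_0\|\mathbb P_{h'})=\mathbb E_0\sum_\nu\frac{B^2a^2\,\mathbb E_{h'}(h'^Tv_\nu)^2}{2\sigma^2}\le\frac{B^2a^2k\kappa\beta}{d\sigma^2}\le\frac{8B^2}{\sqrt\kappa}.$$
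By Pinsker's inequality, the group is light and hit with probability at most $2m2^{-\kappa}+2B\kappa^{-1/4}$. Markov's inequality over the $2k$ groups now shows that $\Pr(\mathcal E_s)$ is small.

*Step 4: conclusion.* Suppose that all $A_s=1$ at the output. By Step 1, each stage had a query at which it was visible and $Y_s>0$. At most one stage is visible per query, so at least $M/2$ stages were visible at most $2m$ times. Hence at least $M/2$ of the events $\mathcal E_s$ occurred. By Step 3 and Markov's inequality, this has small probability.

By Step 2 and Proposition 5.3, there is only a small probability that (16) holds and the output satisfies $\|\nabla f\|_*\le1/(5b_{k_0})$. Averaging over the seed, the algorithm succeeds with probability below $2/3$ on some function satisfying (16). Proposition 5.2 completes the proof. ∎

*Proof of Theorem 1.2(ii).* Choose $k_0$ with $b_{k_0}=1$. At $k_0$, the minimum in (1) equals its first term, which is nondecreasing in $k$. So (1) has a maximizer $k\ge k_0$.

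Let $\mathcal L_n=(C\log 2n)^C$, with $C$ as in Proposition 5.1, and let $n'=\lfloor n/\mathcal L_n\rfloor$. For large $n$, we have $n'\ge1$. Replace $k$ and $k_0$ by their minima with $n'$. By subadditivity, this reduces the corresponding values of $\varphi$ by a factor $\mathcal O(\mathcal L_n)$ at most. In particular, $b_{k_0}=\mathcal O(\mathcal L_n)$. Set
$$M=\Big\lfloor\min\big\{(n'/\varphi(k)^2)^{1/4},\,(n'/k)^{1/3}\big\}\Big\rfloor\ge1,\qquad j=\max\{M,\,b_k\sqrt M\}.$$
Then $M^2j^2\varphi(k)^2=\max\{M^4\varphi(k)^2,\,M^3k\}\le n'$, so Proposition 5.1 applies. At $T=\mathcal L_nb_{k_0}^2j^2\le n\log^{\mathcal O(1)}n$, it gives
$$\frac{N(T)}T\ge\frac{M\varphi(k)^2}{\mathcal L_nb_{k_0}^2}\ge\frac P{\log^{\mathcal O(1)}n}.\qquad∎$$

*Proof of Corollary 1.3.* Here $\varphi(k)=k^{1/q}$, so the terms in (1) are $n^{1/4}k^{3/(2q)}$ and $n^{1/3}k^{2/q-1/3}$. For $q\le6$, both are nondecreasing, and $k=n$ gives $n^{2/q}$. For $q\ge6$, the second is nonincreasing. They cross at $k=n^{q/(4q-6)}$, where both equal $n^{q/(4q-6)}$. This proves (i).

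For the upper bounds in (ii), drop the third term in (3). If $q=\infty$, this gives $\Gamma\le\sqrt\Delta$. For finite $q>2$, writing $t=b_k^2$ gives
$$\Gamma\le\max_{1\le t\le\Delta}t^{2/(q-2)}\min\{\sqrt\Delta,\,\Delta/t\}.$$
The maximum is $\Delta^{2/(q-2)}$ for $q\le4$, and $\Delta^{q/(2q-4)}$ for $q\ge4$. Now apply Proposition 4.1.

For the lower bounds, use Proposition 5.1 with $k_0=1$ and $j^2=T/\log^{C'}T$, where $C'$ is large. For $q\le4$, take $M=1$ and $k=\lfloor j^{2q/(q-2)}\rfloor$. For $q\ge4$, take $M=\lfloor j\rfloor$ and $k=\lfloor j^{q/(q-2)}\rfloor$. The hypotheses on $n$ supply the required dimension. The resulting bounds are of order $j^{2q/(q-2)}$ and $j^{(3q-4)/(q-2)}$, respectively. ∎

## 6. Conclusions

Under Euclidean smoothness, formula (1) gives, up to logarithms, the best dimension factor in an $\mathcal O(\epsilon^{-2})$ evaluation bound that is valid at all accuracies. It covers every symmetric norm. Among the $\ell_q$ norms there are two transitions: the exponent of $n$ changes form at $q=6$, and the high-dimensional exponent of $\epsilon$ changes form at $q=4$.

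Two limitations remain. First, the lower bound is established at accuracies polynomially related to $n$, so it does not exclude a smaller factor when $n$ is fixed and $\epsilon\to0$. Second, MLA is non-monotone, uses $L$ and $\Delta$, and has large constants. We do not know whether a randomized method as simple as LAM can attain the same bounds.

## References

1. E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59:472–481, 2013.
2. K. Balasubramanian and S. Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high-dimensionality and saddle-points. arXiv:1809.06474.
3. A. Brilli, M. Kimiaei, G. Liuzzi, and S. Lucidi. Worst case complexity bounds for linesearch-type derivative-free algorithms. arXiv:2302.05274, 2023.
4. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.
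5. M. Dodangeh, L. N. Vicente, and Z. Zhang. On the optimal order of worst case complexity of direct search. *Optimization Letters*, 10:699–708, 2016.
6. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
7. C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
8. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.
9. Y. T. Lee and S. S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.
10. Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.
11. Y. Peng,Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
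12. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer, 1986.
13. W. Shao, F. Sivrikaya, and S. Albayrak. Adaptive stochastic optimisation of nonconvex composite objectives. arXiv:2211.11710, 2022.
14. L. N. Vicente. Worst case complexity of direct search. *EURO Journal on Computational Optimization*, 1:143–153, 2013.
15. Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. *AISTATS*, 2018.
16. Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
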